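# Randomized Search Directions for Reaching Second-Order Stationary Points of Compositions of Max-Type Functions

Claude

*Autonomous unpublished manuscript*

## PREFACE

Kiwiel proved that two search directions per iteration, one of them random, lead with probability 1 to inf-stationary points of smooth compositions of max-type functions. We construct a single random direction that gives the same conclusion and, for twice continuously differentiable data, second-order stationarity. No convexity, monotonicity or nondegeneracy is assumed.

Suppose in addition that the objective is bounded below and that the data have bounded first and second derivatives and Lipschitz Hessians. Then, for a fixed number of pieces, the expected number of iterations is polynomial in the reciprocal of the accuracy and independent of the number of variables. A modified method needs only logarithmically many Hessian-vector products in terms of the number of variables. Its accuracy exponent is linear in the number of pieces, and a lower bound shows that this linear growth is unavoidable.

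## 1. Introduction

We study the minimization over $R^N$ of

$$f(x)=g(x,h(x)),\qquad h_i(x)=\max_{j\in J_i}h_{ji}(x),\quad i=1,\dots,M, \tag{1.1}$$

where the sets $J_i$ are finite and the data $g$, $h_{ji}$ are of class $C^\nu$, with $\nu=1$ or $2$. The function $g$ need not be monotone or convex in any argument. We measure the size of the representation by

$$m=1+M+\sum_i|J_i|.$$

Call $\bar x$ *inf-stationary of order $\nu$* if

$$\liminf_{d\to0}\,[f(\bar x+d)-f(\bar x)]/|d|^\nu\ge0. \tag{1.2}$$

For $\nu=1$ this is the usual condition $f'(\bar x;\cdot)\ge0$. For $\nu=2$ it also excludes second-order descent along every parabola, which is the necessary condition of Ben-Tal and Zowe (1982). Call $x$ *$(r,\varepsilon)$-optimal* if

$$f(x+d)\ge f(x)-\varepsilon r^2\quad\text{whenever }|d|\le r. \tag{1.3}$$

For smooth $f$ with a Lipschitz Hessian, the approximate second-order conditions of Nesterov and Polyak (2006) give (1.3) with $\varepsilon=O(r)$.

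Theorem 3.3 of Kiwiel (1984) establishes (1.2) with $\nu=1$, with probability 1 (w.p.1), at all accumulation points of a method that searches along two directions obtained by quadratic programming. Related first-order results for differences of convex functions are due to Pang et al. (2017), Feng and Yuan (2026) and Le Thi et al. (2026).

Greenstein and Hallak (2026) obtain inf-stationarity for locally Lipschitz, directionally differentiable functions from one blind random trial per iteration. By the classical argument for random search (Solis and Wets (1981)), such trials even give local minimality in the limit. However, their chance of success can be exponentially small in $N$. The difficulty is therefore to go beyond first order without this dependence on $N$.

For smooth functions, a number of gradients or Hessian-vector products polylogarithmic in $N$ suffices (Agarwal et al. (2017), Jin et al. (2017)). Nonsmooth results on avoiding saddle points assume weak convexity with a sufficiently smooth Moreau envelope (Davis et al. (2022)), or regularity and genericity (Davis et al. (2021)). Cartis et al. (2020) treat composite problems without such assumptions, but use full derivative tensors and global minimization of nonconvex models. Problems with a fixed number of quadratics can be solved in polynomial time (Barvinok (1993), Grigoriev and Pasechnik (2005), Bienstock (2016)), with a degree in $N$ that grows with that number.

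This paper proves three results. The upper bounds require Assumption A of Section 3, concern $(r,O(r))$-optimality for small $r$, and have constants that depend on $m$ and the derivative bounds. We write $\Delta=f(x^1)-\inf f$, where $x^1$ is the starting point.

1. One random direction per iteration gives (1.2) w.p.1 at every accumulation point. It costs at most $m$ symmetric eigendecompositions, and no nonconvex subproblem is solved. The expected number of iterates that are not $(r,O(r))$-optimal is at most a constant times $\Delta r^{-O(m^2)}$, **independently of $N$** (Theorem 3.3).
2. Without forming Hessians, such a point can be found with probability at least $3/4$ from $O((1+\Delta r^{-3})\,r^{-3m}\log 2N)$ gradients and Hessian-vector products (Theorem 4.2).
3. For even $m\ge10$, every randomized method using this information needs $\Omega(r^{-(m-8)/8})$ evaluations. This holds already for minimax problems with $\Delta=O(r^3)$ and $N$ polynomial in $1/r$ (Theorem 4.3).

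Section 2 constructs the direction, and Section 3 analyzes the resulting method. Section 4 contains the Hessian-free modification and the lower bound. Section 5 concludes.

Vectors are columns, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. A *quadratic map* $p$ has polynomial components of degree at most two, and $p_\lambda=\langle\lambda,p\rangle$. Similarly, $Q_\lambda=\sum_i\lambda_iQ_i$ for matrices $Q_i$. Linear algebra is assumed exact.

## 2. Derivation of the method

Fix $x$. Let $\hat h_{ji}(d)$ and $\hat g(d,e)$ be the Taylor polynomials of order $\nu$ of $h_{ji}(x+d)$ and $g(x+d,h(x)+e)$. With $\hat h_i=\max_j\hat h_{ji}$, our model of $f(x+d)$ is

$$\hat f(d;x)=\hat g(d,\hat h(d)-h(x)).$$

We may write

$$\hat g(d,e)=\hat g(d,0)+\sum_i(a_i+\langle c_i,d\rangle)e_i+\tfrac12\langle Ge,e\rangle,$$

where $c_i$ and $G$ vanish if $\nu=1$. Thus $\hat f$ depends on $d$ only through the $m$ polynomials $\hat g(\cdot,0)$, $\langle c_i,\cdot\rangle$ and $\hat h_{ji}$. Subtract their values at $0$ and collect them into a quadratic map $p(\cdot;x):R^N\to R^m$. Since a maximum is Lipschitz in its arguments,

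$$|\hat f(d;x)-\hat f(d';x)|\le C|p(d;x)-p(d';x)|\quad\text{for }|d|,|d'|\le1, \tag{2.1}$$

where $C$ depends only on $m$ and bounds on the derivatives at $x$.

To compete with an unknown good step $d^*$, we therefore need only reproduce the $m$ numbers $p(d^*;x)$. Our step may be far from $d^*$ itself.

Among the steps with the same image and length as $d^*$, consider one that maximizes a linear function. It solves a linear system determined by $m+2$ Lagrange multipliers. Grigoriev and Pasechnik (2005) use this kind of parametrization in their algebraic algorithm. We draw the multipliers at random, much as Kiwiel draws a linearization of the concave part of $f'(x;\cdot)$.

The linear system may be nearly singular on a large subspace. On that subspace, however, one combination of the quadratics is nearly affine. It can be eliminated, and the construction repeated with one quadratic fewer.

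**Procedure 2.1.** The input is a subspace $E\subset R^N$, a quadratic map $p$ from $E$ to a Euclidean space $Y$, and $\eta\in(0,1]$. Derivatives and orthogonal complements are taken within $E$ or $Y$. All draws are independent.

*Step 1.* If $E=\{0\}$, return $0$. Otherwise let $\xi$ be the normalized projection onto $E$ of the first coordinate vector not orthogonal to $E$. Draw a standard normal number $s$. If $Y=\{0\}$, return $s\xi$.

*Step 2 (Random multipliers).* Draw a standard normal vector $(\lambda,\mu,\tau)\in Y\times R\times R$, and set

$$A=\nabla^2p_\lambda+\mu I,\qquad b=\tau\xi-\nabla p_\lambda(0).$$

Let $F$ be spanned by the eigenvectors of $A$ with eigenvalues in $[-\eta,\eta]$. Find $c^0\in F^\perp$ such that $Ac^0$ is the projection of $b$ onto $F^\perp$.

*Step 3 (Elimination).* Let $e$ be the normalized projection of $\xi$ onto $F$, or $0$ if that projection vanishes. Set $c=c^0+se$ and $E'=F\cap\xi^\perp$. For $z\in E'$, let $p'(z)$ be the projection of $p(c+z)$ onto $\lambda^\perp$. Apply the procedure to $(E',p',\eta)$ to obtain $z$, and return $c+z$.

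Since $\lambda\ne0$ w.p.1, each recursive call lowers $\dim Y$ by one.

**Algorithm 2.2.**

*Step 0 (Initialization).* Choose $x^1\in R^N$ and put $k=1$.

*Step 1 (Radius).* Draw $r$ from $\{1/2,1/4,\dots\}$, taking $2^{-i}$ with probability $2^{-i}$.

*Step 2 (Direction).* Apply Procedure 2.1 with $E=R^N$ and $\eta=r^2$ to the map $z\mapsto p(rz;x^k)/r$. From its output $z$, form $d^k=rz/\max\{1,|z|\}$.

*Step 3 (Acceptance).* Choose $x^{k+1}$ with $f(x^{k+1})\le\min\{f(x^k),f(x^k+d^k)\}$. Replace $k$ by $k+1$ and return to Step 1.

The simplest form of Step 3 keeps the better of the two points. Any measurable rule independent of future draws is allowed, so Kiwiel's line search or another descent step may be added. Step 2 takes at most $m$ eigendecompositions and $O(m^2N^3)$ further operations.

As an illustration, let

$$f(x)=|x_2-x_1^2|-\tfrac12x_1^2+x_3^2+\dots+x_N^2.$$

Here $f'(0;d)=|d_2|$, so Kiwiel's method stops at the origin, although $f(t,t^2,0,\dots,0)=-t^2/2$. Every $d$ with $|d|\le1$ and $f(d)<0$ satisfies $|d|<2|d_1|$. A rotation-invariant trial in the unit ball therefore succeeds with probability exponentially small in $N$. By contrast, $m=4$ for all $N$, and we shall see that Step 2 succeeds with probability bounded below independently of $N$.

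## 3. Convergence

The first lemma says that the procedure approximates any prescribed value of a quadratic map on the unit ball, with a probability bound free of the dimension. Put $\kappa_j=j^2+6j+1$ and $\kappa=\kappa_m$.

**Lemma 3.1.** *Let $j=\dim Y$, and suppose that $|\nabla p_\lambda(0)|\le\beta$ and $\|\nabla^2p_\lambda\|\le\beta$ for all unit $\lambda$. There is a constant $C$, depending only on $j$ and $\beta$, such that for every $d^*\in E$ with $|d^*|\le1$, the output $d$ of Procedure 2.1 satisfies*

$$|p(d)-p(d^*)|+\big||d|^2-|d^*|^2\big|\le C\eta \tag{3.1}$$

*with probability at least $\eta^{\kappa_j}/C$.*

**Proof.** We use induction on $j$. All implicit constants depend only on $j$ and $\beta$. The case $E=\{0\}$ is trivial. If $j=0$, it suffices that $|s-|d^*||\le\eta$, which has probability at least $\eta/C$.

Let $j\ge1$. Choose $\bar d$ to maximize $\langle\xi,d\rangle$ over the compact set

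$$\{d\in E:p(d)=p(d^*),\ |d|^2=|d^*|^2\}.$$

At $\bar d$ the gradients of the objective and the constraints are linearly dependent. Hence some unit vector $(\bar\lambda,\bar\mu,\bar\tau)$ satisfies

$$\nabla p_{\bar\lambda}(\bar d)+\bar\mu\bar d=\bar\tau\xi.$$

With probability at least $\eta^{2(j+2)+1}/C$, both

$$|(\lambda,\mu,\tau)-(\bar\lambda,\bar\mu,\bar\tau)|\le\eta^2\quad\text{and}\quad|s-\langle\bar d,e\rangle|\le\eta$$

hold, since $s$ is independent of the multipliers. Condition on such draws. Then

$$|A\bar d-b|=|\nabla p_\lambda(\bar d)+\mu\bar d-\tau\xi|=O(\eta^2). \tag{3.2}$$

The inverse of $A$ on $F^\perp$ has norm at most $1/\eta$. So $c^0$ lies within $O(\eta)$ of the projection of $\bar d$ onto $F^\perp$. Let $d'$ be the projection of $\bar d$ onto $E'$. The orthogonal decomposition $E=F^\perp\oplus Re\oplus E'$ gives

$$|c+d'-\bar d|=O(\eta). \tag{3.3}$$

In particular $|c|=O(1)$, so $p'$ satisfies the hypothesis of the lemma with a bound $O(1)$. By induction, with conditional probability at least $\eta^{\kappa_{j-1}}/C$,

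$$|p'(z)-p'(d')|+\big||z|^2-|d'|^2\big|=O(\eta). \tag{3.4}$$

On this event $|z|=O(1)$. Since $c\perp E'$, we also have

$$|c+z|^2-|c+d'|^2=O(\eta). \tag{3.5}$$

We claim that $|p(c+z)-p(c+d')|=O(\eta)$. If $F=\{0\}$, then $z=d'=0$. If $\eta$ exceeds any fixed positive constant, the claim follows from boundedness. Assume therefore that $F\ne\{0\}$ and that $\eta$ is small.

Since $A$ has an eigenvalue in $[-\eta,\eta]$, we have $|\mu|\le\eta+\beta|\lambda|$. By (3.2), $|\tau|\le2\beta|\lambda|+|\mu|+O(\eta^2)$. As $|(\lambda,\mu,\tau)|\ge1-\eta^2$, it follows that $|\lambda|\ge1/C$.

The function

$$\psi(d)=p_\lambda(d)+\tfrac12\mu|d|^2-\tau\langle\xi,d\rangle$$

has gradient $Ad-b$, which is $O(\eta)$ at $c+d'$ by (3.2) and (3.3). Its Hessian has norm at most $\eta$ on $F$, and $z-d'\in F$. Thus $\psi(c+z)-\psi(c+d')=O(\eta)$. Using (3.5) and $\xi\perp z-d'$, we obtain

$$p_\lambda(c+z)-p_\lambda(c+d')=O(\eta).$$

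This controls the component along $\lambda$, and (3.4) controls the others. The claim follows.

Together with (3.3) and (3.5), the claim gives (3.1). The probability bound follows from $\kappa_j=\kappa_{j-1}+2j+5$. ∎

The quantitative statements use the following hypothesis. It holds, for some $L$, whenever the data are $C^3$ and the initial level set is bounded.

**Assumption A.** We have $\nu=2$ and $\Delta<\infty$. There is $L$ such that, whenever $f(x)\le f(x^1)$, the first and second derivatives of the data have norm at most $L$ and the second derivatives are $L$-Lipschitz. These bounds hold on the unit ball about $x$ for each $h_{ji}$, and on the unit ball about $(x,h(x))$ for $g$.

**Lemma 3.2.** *Let the data be $C^\nu$ and let $X$ be compact. If $x^k=x\in X$ and $|d^*|\le r$, then Step 2 with radius $r$ yields*

$$f(x+d^k)\le f(x+d^*)+o(r^\nu) \tag{3.6}$$

*with probability at least $r^{2\kappa}/C$. The constant and the remainder are uniform in $x$ and $d^*$.*

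*Under Assumption A, the same holds for all $x$ with $f(x)\le f(x^1)$ and all $r\le r_0$, with remainder $C_1r^3$. In this case $C$, $C_1$ and $r_0>0$ depend only on $m$ and $L$.*

**Proof.** Apply Lemma 3.1 to the scaled map of Step 2, with target $d^*/r$. On the event (3.1) we have $|z|^2\le1+Cr^2$, so dividing $z$ by $\max\{1,|z|\}$ moves it by $O(r^2)$. Hence $|p(d^k;x)-p(d^*;x)|=O(r^3)$, and (2.1) gives

$$\hat f(d^k;x)\le\hat f(d^*;x)+O(r^3). \tag{3.7}$$

Uniformly on $X$, we have $h(x+d)-\hat h(d)=o(|d|^\nu)$ and $\hat h(d)-h(x)=O(|d|)$. Taylor's formula for $g$ and its local Lipschitz continuity now give

$$f(x+d)-\hat f(d;x)=o(|d|^\nu). \tag{3.8}$$

Under Assumption A, the remainder in (3.8) is at most $C|d|^3$ in absolute value for $|d|\le r_0$, and every constant above depends only on $m$ and $L$. Combining (3.7) and (3.8) proves both assertions. ∎

We can now state the main theorem.

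**Theorem 3.3.** *Let $\{x^k\}$ be generated by Algorithm 2.2.*

*(i) If the data are $C^\nu$, with $\nu\in\{1,2\}$, then w.p.1 every accumulation point of $\{x^k\}$ is inf-stationary of order $\nu$.*

*(ii) Under Assumption A there are positive constants $C_0$, $C$ and $\rho_0$, depending only on $m$ and $L$, such that for every $\rho\in(0,\rho_0]$,*

$$\mathbb E\,\#\{k:x^k\text{ is not }(\rho,C_0\rho)\text{-optimal}\}\le C\Delta\,\rho^{-(2m^2+12m+6)}.$$

**Proof.** (i) Fix a nonrandom point $\bar x$ violating (1.2). For some $\varepsilon>0$ there are arbitrarily short vectors $d^*$ with

$$f(\bar x+d^*)<f(\bar x)-8\varepsilon|d^*|^\nu.$$

Let $r$ be the power of $1/2$ in $[|d^*|,2|d^*|)$, and let $X$ be the closed unit ball about $\bar x$. Take $d^*$ so short that the remainder in (3.6) is at most $\varepsilon r^\nu$. By continuity, $f(x+d^*)<f(x)-2\varepsilon r^\nu$ throughout an open neighborhood $S\subset X$ of $\bar x$.

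Whenever $x^k\in S$, the iteration lowers $f$ by at least $\varepsilon r^\nu$ with conditional probability at least $r^{2\kappa+1}/C$. By the conditional Borel–Cantelli lemma, infinitely many visits to $S$ would, outside a null event, force $f(x^k)\downarrow-\infty$. This is incompatible with infinitely many visits to a set on which $f$ is bounded. So $S$ is visited finitely often w.p.1.

Countably many such neighborhoods cover all points violating (1.2), which proves (i).

(ii) Put $C_0=8C_1+1$ and $\rho_0=\min\{r_0,1\}/2$. Let $r$ be the power of $1/2$ in $[\rho,2\rho)$. If $x^k$ is not $(\rho,C_0\rho)$-optimal, some $|d^*|\le\rho$ satisfies $f(x^k+d^*)<f(x^k)-C_0\rho^3$. By Lemma 3.2, the iteration then lowers $f$ by at least $\rho^3$ with conditional probability at least $\rho^{2\kappa+1}/C$. Summing the expected decreases gives

$$\Delta\ge C^{-1}\rho^{2\kappa+4}\sum_k\mathbb P\{x^k\text{ is not }(\rho,C_0\rho)\text{-optimal}\}.$$

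Since $2\kappa+4=2m^2+12m+6$, the proof is complete. ∎

## 4. Modifications

Algorithm 2.2 uses whole Hessians, which ordinarily cost $N$ Hessian-vector products. We now reduce the dependence on $N$ to a logarithm. A *call* returns, at one point, the values and gradients of all the data and the products of their Hessians with one chosen vector. For $g$ this vector has $M$ additional coordinates.

Write $p(d;x)=\ell(d)+q(d)$, where $\ell$ is linear and $q_i(d)=\langle Q_id,d\rangle$ with $Q_i$ symmetric. One call supplies $Q_1v,\dots,Q_mv$. The other coefficients of the model take $O(m)$ calls.

We shall find a small subspace on which $p$ takes nearly all of its values. Convex combinations will be realized by adding vectors that are orthogonal with respect to every $Q_i$. This device is familiar from the convexity of joint essential numerical ranges (Li and Poon (2009)).

We use one fact about the Lanczos method with a random start (Kuczyński and Woźniakowski (1992)). For a symmetric matrix $Q$ of order at most $N$, it takes $O(\eta^{-1/2}\log(2N/\zeta))$ products to find, with probability at least $1-\zeta$, a unit vector whose Rayleigh quotient is within $\eta\|Q\|$ of the largest eigenvalue.

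**Lemma 4.1.** *Let $\|Q_\lambda\|\le\beta$ for $|\lambda|=1$, and let $\eta\in(0,1)$. With $C\eta^{-3m}\log2N$ calls one can construct a subspace $W$ of dimension at most $C\eta^{-3m}$, where $C$ depends only on $m$, that has the following property with probability at least $3/4$. For every $d\in R^N$ there is $d'\in W$ with*

$$|d'|=|d|,\qquad\ell(d')=\ell(d),\qquad|q(d')-q(d)|\le8\beta\eta|d|^2.$$

**Proof.** By scaling, assume $\beta=1$. Let $\Lambda$ be an $\eta$-net of the unit sphere of $R^m$ with $|\Lambda|\le C\eta^{1-m}$. For a proper subspace $U$, put

$$\varphi(\lambda,U)=\max\{q_\lambda(y):y\perp U,\ |y|=1\}.$$

*Construction.* Start with $U$ spanned by the gradients of the components of $\ell$, and perform $\lfloor2|\Lambda|/\eta\rfloor+1$ rounds. In each round, do the following $m+2$ times for every $\lambda\in\Lambda$:

- find by the Lanczos method a unit $y\perp U$ with $q_\lambda(y)\ge\varphi(\lambda,U)-\eta$;
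- add $y,Q_1y,\dots,Q_my$ to $U$.

If $U$ becomes $R^N$, take $W=R^N$, and the property is trivial. Otherwise use the final $U$ to define

$$W=\sum_{\lambda\in\Lambda}\ \sum_{i=0}^{\lceil1/\eta\rceil}Q_\lambda^iU.$$

Both the number of Lanczos runs and $\dim U$ are $O(\eta^{1-2m})$. With $O(\eta^{-1/2}\log(2N/\eta))$ products per run, all runs succeed with probability at least $3/4$. The space $W$ has $O(\eta^{1-3m})$ generators. This proves the bounds on calls and dimension. Assume from now on that all runs succeed.

*A round with little change.* Each $\varphi(\lambda,U)$ is nonincreasing and lies in $[-1,1]$. Hence there is a round in which none of these $|\Lambda|$ numbers falls by more than $\eta$. Let $V$ be the space $U$ at the start of that round, and let $Y_\lambda\subset V^\perp$ be spanned by the $m+2$ vectors found for $\lambda$ in it.

Any two distinct vectors $y,y'$ found in the construction satisfy $\langle y,y'\rangle=\langle Q_iy,y'\rangle=0$ for all $i$. Therefore

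$$q_\lambda(y)\ge\varphi(\lambda,V)-2\eta\quad\text{for all unit }y\in Y_\lambda. \tag{4.1}$$

*A convex set close to $q(d)$.* By homogeneity, let $|d|=1$. Write $d=v+u$ with $v\in V$ and $u\perp V$, and put $\rho=|u|$. Define

$$\Omega=\operatorname{conv}\{q(y):y\perp V,\ |y|=1\},$$

$$Z=\{q(v+z)+(\rho^2-|z|^2)\omega:\ z\in W\cap V^\perp,\ |z|\le\rho,\ \omega\in\Omega\}.$$

Both sets are compact and lie in the unit ball. The set $Z$ is also convex. Indeed, for a convex combination $\bar z=\sum\alpha_iz^i$,

$$\sum\alpha_iq(v+z^i)=q(v+\bar z)+\sum\alpha_iq(z^i-\bar z).$$

Here $q(z^i-\bar z)\in|z^i-\bar z|^2\Omega$, and $\sum\alpha_i(|z^i-\bar z|^2+\rho^2-|z^i|^2)=\rho^2-|\bar z|^2$.

For $\lambda\in\Lambda$, consider on $V^\perp$ the function

$$\psi(z)=q_\lambda(v+z)+(\rho^2-|z|^2)\varphi(\lambda,V).$$

It is concave, its gradient is $4$-Lipschitz, and $\psi(u)=q_\lambda(d)$. Run the projected gradient method on the ball $|z|\le\rho$, starting at $0$ with stepsize $1/4$. After $n$ steps its value is within $2/n$ of the maximum (Beck and Teboulle (2009), Theorem 3.1). Its $n$th iterate belongs to $\sum_{i\le n}Q_\lambda^iV$. Taking $n=\lceil1/\eta\rceil$ gives

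$$\langle\lambda,q(d)\rangle\le\max_{\zeta\in Z}\langle\lambda,\zeta\rangle+2\eta.$$

Since $\Lambda$ is an $\eta$-net, this holds for all unit $\lambda$ with $4\eta$ in place of $2\eta$. By separation, $q(d)$ is within $4\eta$ of a point $q(w)+(\rho^2-|z|^2)\omega$ of $Z$, where $w=v+z$.

*Realizing that point.* For each $\lambda\in\Lambda$, choose a unit $y_\lambda\in Y_\lambda$ orthogonal to the $m+1$ vectors $w,Q_1w,\dots,Q_mw$. By (4.1) and the same separation argument, $\omega$ is within $4\eta$ of a convex combination $\sum\alpha_\lambda q(y_\lambda)$. Put

$$d'=w+(\rho^2-|z|^2)^{1/2}\sum_\lambda\alpha_\lambda^{1/2}y_\lambda\in W.$$

All cross terms vanish, so $|d'|=1$ and $|q(d')-q(d)|\le8\eta$. Finally, $d'-d\perp V$ gives $\ell(d')=\ell(d)$. ∎

Now fix $r$, omit Step 1, use the simplest form of Step 3, and replace Step 2 as follows.

*Step 2′ (Direction in a subspace).* Construct $W$ by Lemma 4.1 with $\eta=r$, and compute the restriction of $p(\cdot;x^k)$ to $W$. Perform Step 2 independently $\lceil r^{-2\kappa-1}\rceil$ times with $E=W$. Let $d^k$ be an outcome with the least value of $\hat f(\cdot;x^k)$.

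The repeated draws require no calls, and they take place in a space whose dimension is bounded independently of $N$.

**Theorem 4.2.** *Under Assumption A there are positive constants $C_0$, $C$ and $r_0$, depending only on $m$ and $L$, such that the following holds for $0<r\le r_0$. Each iteration of the modified method makes at most $Cr^{-3m}\log2N$ calls. The expected number of iterates that are not $(r,C_0r)$-optimal is at most $2\Delta/r^3$.*

*In particular, for any positive integer $K\ge8\Delta/r^3$, a point drawn uniformly from $x^1,\dots,x^K$ is $(r,C_0r)$-optimal with probability at least $3/4$.*

**Proof.** Restricting $p$ to $W$ takes $\dim W$ calls, so Lemma 4.1 gives the first assertion.

Fix $|d^*|\le r$. With probability at least $3/4$, the space $W$ contains $d'$ with $|d'|\le r$ and $|p(d';x^k)-p(d^*;x^k)|=O(r^3)$. Given such a $W$, each draw satisfies (3.7) with $d'$ in place of $d^*$ with probability at least $r^{2\kappa}/C$. For small $r_0$, at least one draw does so with probability at least $2/3$. By (2.1) and (3.8),

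$$f(x^k+d^k)\le f(x^k+d^*)+C_2r^3$$

with conditional probability at least $1/2$, where $C_2$ depends only on $m$ and $L$. Put $C_0=C_2+1$ and sum the expected decreases as in Theorem 3.3. ∎

For smooth functions the exponent of $r$ is an absolute constant. We finish by showing that no further modification can achieve this for (1.1) while keeping a polylogarithmic dependence on $N$. The proof uses the spiked random matrices that Simchowitz et al. (2018) employed for a single quadratic form. Here the combination of forms carrying the spike is hidden as well.

**Theorem 4.3.** *For each integer $l\ge2$ there are positive constants $c$, $C$ and $\varepsilon_0$ with the following property. Given $r\in(0,1]$ and $\varepsilon\in(0,\varepsilon_0]$, there is a dimension $N\le C\varepsilon^{-l-4}$ in which every randomized method making at most $c\varepsilon^{-(l-1)/4}$ calls fails, with probability greater than $1/2$, to return an $(r,\varepsilon)$-optimal point of some $f$. This $f$ is a maximum of $2l+4$ quadratics and satisfies Assumption A with $x^1=0$, $L=50$ and $\Delta\le5\varepsilon r^2$.*

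Here $m=2l+6$. Taking $\varepsilon=C_0r$ gives the third result of Section 1.

**Proof.** Constants depend only on $l$, and $o(1)$ refers to $\varepsilon\to0$. Put

$$\sigma^2=960(1+\sqrt l)\varepsilon,\quad\theta=1+\sigma,\quad\gamma=2+\sigma^2/2,\quad n=\lceil\sigma^{-2l-8}\rceil,\quad N=n+l+1.$$

*(a) Random forms.* Take independently:

- symmetric matrices $G_1,\dots,G_l$ of order $n$, each with density proportional to $\exp(-n\|G\|_F^2/4)$;
- a vector $u\sim\mathcal N(0,I/n)$;
- a vector $\lambda$ uniform on the unit sphere of $R^l$.

Set $Q_i=G_i+\theta\lambda_iuu^T$ and $q_i(y)=\langle Q_iy,y\rangle$. We claim that, with probability $1-o(1)$,

$$|q(y)|\le(2+\sigma^2/8)|y|^2+\theta\langle u,y\rangle^2\le5|y|^2\quad\text{for all }y, \tag{4.2}$$

$$|q(y^*)|\ge\gamma\quad\text{for some unit }y^*. \tag{4.3}$$

For each unit $\mu$ we have $\mathbb P\{\|G_\mu\|>2+t\}\le2e^{-nt^2/4}$ (Davidson and Szarek (2001)). A union bound over a $\sigma^2/100$-net, with $t=\sigma^2/20$, and concentration of $|u|^2$ give (4.2).

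For (4.3), use the tridiagonal form of $G_\lambda$ in an orthonormal basis beginning with $u/|u|$ (Dumitriu and Edelman (2002)). Its diagonal entries are $\mathcal N(0,2/n)$, and its $k$th off-diagonal entry is distributed as $\chi_{n-k}/\sqrt n$.

Let $K=\lceil\sigma^{-2}\rceil$. Compare the leading $K\times K$ block of $Q_\lambda=G_\lambda+\theta uu^T$ with the tridiagonal matrix having diagonal $(\theta,0,\dots,0)$ and off-diagonal entries $1$. The squared Frobenius distance has mean $O(K/n)=o(\sigma^4)$. At the vector $(\theta^{-k})_{0\le k<K}$, the comparison matrix has Rayleigh quotient at least

$$\theta+\theta^{-1}-\theta^{1-2K}=2+\sigma^2-o(\sigma^2).$$

This proves (4.3).

*(b) The objective.* For $x=(y,a,b)\in R^n\times R\times R^l$, let

$$\Phi(x)=\max\{\max_i|q_i(y)-ab_i|,\ \gamma|y|^2-a^2,\ \gamma|y|^2-|b|^2,\ a^2+|b|^2-10|y|^2\},$$

$$f(x)=\max\{\Phi(x)-5\varepsilon|x|^2,\ |x|^2-r^2\}.$$

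Assume (4.2) and (4.3). We have $\Phi\ge0$ and $f(0)=0$, and the level set $\{f\le0\}$ lies in the ball $|x|\le r$. All pieces have Hessians of norm at most $25$ and no linear terms. This gives the stated values of $L$ and $\Delta$.

The function $\Phi$ vanishes at $(y^*,a,b)$ with $a=|q(y^*)|^{1/2}$ and $b=q(y^*)/a$. Scaling this point gives $x^*$ with $|x^*|=r/2$ and $f(x^*)=-5\varepsilon r^2/4$.

Suppose that $\Phi(x)\ge10\varepsilon|x|^2$, so that $f(x)\ge0$. If $|x|\le r/2$, moving to $x^*$ lowers $f$ by at least $5\varepsilon r^2/4$. If $|x|>r/2$, moving a distance $r/2$ toward the origin does the same, by homogeneity of $\Phi$. Hence every $(r,\varepsilon)$-optimal point satisfies $\Phi(x)<10\varepsilon|x|^2$.

At such a point, the last term of $\Phi$ gives $0<|x|^2\le12|y|^2$. The other terms give

$$|q(y)|\ge|a||b|-\sqrt l\,\Phi(x)\ge\gamma|y|^2-(1+\sqrt l)\Phi(x)\ge(2+3\sigma^2/8)|y|^2.$$

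By (4.2), a successful method must therefore find $y\ne0$ with

$$\langle u,y\rangle^2\ge\sigma^2|y|^2/8. \tag{4.4}$$

*(c) A change of measure.* Fix the method's random choices. Each call can be simulated by applying all the $Q_i$ to two vectors, and we count the output as one more such vector. After orthogonalizing and padding, we may assume that the method adaptively chooses orthonormal vectors $v_1,\dots,v_T$ and receives all $Q_iv_k$. Here $T=\lfloor c_1\sigma^{-(l-1)/2}\rfloor$, where $c_1$ is chosen below and $c$ is small relative to $c_1$.

Let $P_k$ project onto the span of $v_1,\dots,v_k$, and put $P=P_T$. Then (4.4) implies $|Pu|^2\ge\sigma^2/8$. We show that this has probability at most $1/4+o(1)$.

The answers reveal $\Pi Q_i$, where $\Pi X=X-(I-P)X(I-P)$ is an orthogonal projection for the Frobenius inner product. Each answer reveals a new orthogonal block of this projection. Given $\lambda$, $u$ and the earlier answers, that block is Gaussian, with the corresponding block of $\theta\lambda_iuu^T$ as its mean.

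Let $\mathbb P_0$ be the law under which $Q_i=G_i$, so that $\lambda$ and $u$ are independent of the answers. Multiplying the Gaussian likelihood ratios shows that the true law has density

$$\exp\Big\{\frac{n\theta}2\langle Su,u\rangle-\frac{n\theta^2}4\big(|u|^4-|(I-P)u|^4\big)\Big\},\qquad S=\Pi Q_\lambda,$$

relative to $\mathbb P_0$. Put $\omega=\sigma^{l/2+2}$ and

$$H=I-\theta S+\theta^2(1+\omega)P.$$

Since $|u|^4-|(I-P)u|^4\le2|u|^2|Pu|^2$,

$$\mathbb P\{|Pu|^2<\sigma^2/8\}\ge\mathbb E_0\int_{|u|^2\le1+\omega,\ |Pu|^2<\sigma^2/8}\Big(\frac n{2\pi}\Big)^{n/2}e^{-n\langle Hu,u\rangle/2}\,du. \tag{4.5}$$

*(d) An approximate factorization of $H$.* Work under $\mathbb P_0$. Let

$$z_{ik}=(I-P_k)G_iv_k,\qquad s_{ik}=\langle G_iv_k,v_k\rangle.$$

Given the earlier answers, these are independent, with laws $\mathcal N(0,(I-P_k)/n)$ and $\mathcal N(0,2/n)$. Each entry of the Gram matrix of the $z_{ik}$ differs from the corresponding entry of the identity by $O(1/n)$ in mean square. Since $T^2/(n\omega^2)=o(1)$, with probability $1-o(1)$ this Gram matrix is within $\omega$ of the identity in operator norm and $\sum s_{ik}^2\le\omega^2$. Fix such answers.

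Put $B_i=\sum_kz_{ik}v_k^T$ and $B=B_\lambda$. Then

$$\Pi G_i=B_i+B_i^T+\sum_ks_{ik}v_kv_k^T,\qquad\|B^TB-P\|\le\omega.$$

Consequently

$$H=(I-\theta B)^T(I-\theta B)+H_1,\qquad\|H_1\|=O(\omega),\quad\operatorname{rank}H_1\le T. \tag{4.6}$$

In an orthonormal basis beginning with $v_1,\dots,v_T$, the matrix $B$ is strictly triangular. Hence $\det(I-\theta B)=1$.

*(e) Averaging over the hidden multiplier.* Let $D=\lceil1/\sigma\rceil$. Expand $B^D=\sum_w\lambda^wB_w$ over words $w=(i_1,\dots,i_D)$, where $\lambda^w=\lambda_{i_1}\cdots\lambda_{i_D}$ and $B_w=B_{i_1}\cdots B_{i_D}$.

The matrix $\sum_iB_iB_i^T=\sum_{i,k}z_{ik}z_{ik}^T$ has norm at most $1+\omega$ and trace at most $(1+\omega)lT$. Induction on the word length gives $\sum_wB_wB_w^T\preceq(1+\omega)^{D-1}\sum_iB_iB_i^T$. Thus $\sum_w\|B_w\|_F^2=O(T)$.

The matrix with entries $\mathbb E\lambda^w\lambda^{w'}$ has the same nonzero eigenvalues as the integral operator on the sphere with kernel $\langle\lambda,\lambda'\rangle^D$. By Schur's test, its norm is at most $\mathbb E|\lambda_1|^D=O(D^{-(l-1)/2})$. Since $\lambda$ is independent of the answers,

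$$\mathbb E_\lambda\|B^D\|_F^2\le CTD^{-(l-1)/2}\le Cc_1.$$

Choose $c_1$ so that $\|B^D\|\le1/8$ with probability at least $3/4$. For small $\varepsilon$, on this event we have $\|(\theta B)^D\|\le1/2$ and $\|(\theta B)^k\|\le8$ for $k<D$. Summing the Neumann series yields $\|(I-\theta B)^{-1}\|\le16D$.

As $\omega D^2T=o(1)$, formula (4.6) now shows that $H$ is positive definite, with

$$\det H=1+o(1),\qquad\|H^{-1}\|=O(D^2).$$

Moreover, $H$ is the identity on the orthogonal complement of the span of the $2T$ vectors $v_k$, $Bv_k$. For $u\sim\mathcal N(0,H^{-1}/n)$, the component in that span has mean square norm $O(D^2T/n)=o(\omega)$. The other component has squared norm at most $1+\omega/2$ with probability $1-o(1)$. Since $\omega=o(\sigma^2)$, the integral in (4.5) equals $1-o(1)$ on the event under consideration.

The right side of (4.5) is therefore at least $3/4-o(1)$. Average over the method's random choices and discard the instances violating (4.2) or (4.3). Some remaining instance has failure probability greater than $1/2$. ∎

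## 5. Conclusions

Drawing Lagrange multipliers at random extends Kiwiel's theorem from first-order to second-order stationarity for $C^2$ data, with one trial direction per iteration. Under Assumption A and for fixed $m$, the iteration bound is independent of the number of variables. The Hessian-free version depends on that number only logarithmically, and its accuracy exponent has the optimal order of growth in $m$.

The bounds are meant for problems with many variables and few pieces. The exponents are large, and we have not tracked how the constants depend on $m$. We do not know the best coefficient of $m$ in the exponent for calls, which lies between $1/8$ and $3$. Nor do we know whether the exponent in Lemma 3.1 can be made linear by an equally inexpensive procedure.
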